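\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\leqs}{\leqslant}
\newcommand{\geqs}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\est}{est}

\title{On the number of linear solves needed by waveform relaxation
for nonlinear parabolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many linear systems have to be solved to integrate a stiff
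system $y'=-Ay+f(t,y)$ over a whole interval $[0,T]$. We assume that $A$ is
sectorial and that the Lipschitz constant of $A^{-1}f$ is small enough for
waveform relaxation to contract. Uniformly in the grid, this covers
nondegenerate nonlinear heat conduction and, after an exponential scaling in
time, semilinear parabolic problems with Lipschitz nonlinearities.
Let $\tau_m$ be the smallest $L^2(0,T)$ error with which the unknown solution
can be approximated in a subspace of dimension $m$, and let
$H(\eps)=\sum_m\ln_+(\tau_m/\eps)$. We construct a randomized low-rank
waveform relaxation that reaches accuracy $\eps$ with $O(H(c\eps))$ shifted
solves and products with $A$, plus a term polylogarithmic in $1/\eps$ and in
a bound on the size and variation of $y$. The constants depend only on the
sector and on the contraction factor. Conversely, for every prescribed decay
of the singular values there are problems on which any algorithm needs
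$H(200\eps)/10$ such operations, even if it may also solve with Jacobians.
Evaluations of $f$ and dense linear algebra are not included in these counts.
\end{abstract}

\section{Introduction}
Semidiscrete parabolic equations are usually integrated by implicit or
exponential methods~\cite{HV,HO}, and a customary measure of the work is the
number of large linear systems solved. A time stepping scheme solves at least
one system per step. Waveform relaxation~\cite{LO,MN} iterates on functions of
time, so that one solve can serve the whole interval.

The nonlinear exponential block Krylov (EBK) method~\cite{Bo13,KBG,Bo24}
is built on this idea. Each of its iterations samples the nonlinear term along
the current iterate, compresses the samples to a small rank, and integrates
the resulting linear problem in a shift-and-invert block Krylov subspace.
Botchev~\cite{Bo24} proves convergence of the outer iteration for globally
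Lipschitz nonlinearities and reports large savings over implicit time stepping.
His analysis does not bound the number of solves, and in two of his three tests
the Lipschitz constant grows under grid refinement. The block size and the
interval length are tuned by hand. This leaves open whether integration across
time can be guaranteed to compete with time stepping, and what determines its
cost.

There is a natural benchmark. An implicit scheme with $m$ steps, or a rational
Krylov method with $m$ solves, produces a trajectory in a subspace of dimension
$O(m)$. Let $\rk_y(\eps)$ be the smallest dimension of a subspace in which the
solution $y$ can be approximated with $L^2(0,T)$ error $\eps$. This is the size
of the proper orthogonal decomposition (POD) basis of the \emph{exact} solution.
All the methods just mentioned need at least a multiple of $\rk_y(\eps)$ solves,
whatever their order, step sizes or shifts.

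The aim of this paper is to show that the cost is governed by the
\emph{cumulative rank}
$$
H_y(\eps)=\int_\eps^\infty \rk_y(\delta)\,\frac{\dd\delta}{\delta}.
$$
For sectorial $A$ and under the contraction condition~\eqref{L} below, we give
a randomized waveform relaxation that needs $O(H_y(c\eps))$ solves and products
with $A$, up to an additive polylogarithmic term (Theorem~\ref{t:main}).
It finds the block size itself. If the POD errors decay like $m^{-s}$, for any
$s>0$, the count is $O(\eps^{-1/s})$, the same order as the benchmark.
We also prove that $H_y$ is a worst-case lower bound for every prescribed
decay (Theorem~\ref{t:low}). These results concern operations with $A$, not the
total arithmetic work, see Remark~\ref{r:work}.

Low-rank solvers for all-at-once time discretizations are developed
in~\cite{Pa,KMZ}, and reduced bases computed without snapshots in~\cite{No}.
For Sylvester equations, Townsend and Wilber~\cite{TW} obtain counts in terms
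of the singular values of the right-hand side. Their bounds rest on Zolotarev
numbers, and for spectra in two intervals the count carries a logarithm of
the spectral ratio as a factor. Sketched tangential rational Krylov methods are
studied in~\cite{XZ}. Bachmayr and Schneider~\cite{BS} show that thresholding
a contraction keeps the ranks of the iterates quasi-optimal. This is carried
over to linear evolution problems, with separation of the spatial variables,
in~\cite{BDS,BJSV}. Rank bounds of this kind do not say how many solves one
step of the contraction costs. Instance optimality among space--time meshes is
established in~\cite{FGN}, and matrix--vector lower bounds for a single linear
system in~\cite{DEM}. We are not aware of an earlier solve count for nonlinear
parabolic problems in terms of the singular values of the solution with no
factor depending on the stiffness.

There are two obstacles. Neither the residual nor the exact waveform relaxation
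correction need have low rank. Moreover, applying the linear solution operator
to a single vector by rational approximation takes a shift for every time scale,
so a standard randomized SVD~\cite{HMT} loses a logarithmic factor.
The main new ingredient is an inner iteration that spends two solves per random
sample, at one real shift, and still captures the dominant part of the
correction (Proposition~\ref{p:gain}).

The paper is organized as follows. Section~\ref{s:set} contains the assumptions
and the upper bound. The outer iteration is analyzed in Section~\ref{s:out},
its residual in Section~\ref{s:res}, and the inner iteration in
Section~\ref{s:in}. They are combined in Section~\ref{s:impl}.
Section~\ref{s:low} gives the lower bound. In Section~\ref{s:ex} we check the
assumptions for the three equations tested in~\cite{Bo24}, and
Section~\ref{s:con} concludes.

\section{Low-rank nonlinear waveform relaxation and its cost}

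\subsection{Problem setting, assumptions and notation}
\label{s:set}
Consider the initial-value problem (IVP)
\begin{equation}
\label{IVP}
y'(t)=-Ay(t)+f(t,y(t)),\quad y(0)=v,\quad t\in[0,T],
\end{equation}
with $A\in\Rr^{N\times N}$ and with $f(\cdot,u)$ bounded and measurable for each
$u$. By $\|\cdot\|$ we denote the Euclidean norm and the induced matrix norm.
We assume that $sI+A$ is nonsingular for $\operatorname{Re}s\geqs0$ and that,
for some $M\geqs1$ and $0\leqs q<1$,
\begin{gather}
\label{A}
A+A^T\succeq0,\qquad \|A(sI+A)^{-1}\|\leqs M\quad\text{for }\operatorname{Re}s\geqs0,
\\
\label{L}
M\|A^{-1}(f(t,u)-f(t,w))\|\leqs q\|u-w\|\quad\text{for all }t,u,w.
\end{gather}
Condition~\eqref{A} holds with $M=1$ if $A$ is symmetric positive definite,
and with $M=1/\cos\vartheta$ if $A$ is nonsingular with numerical range in the
sector $|\arg z|\leqs\vartheta<\pi/2$. Because of the factor $A^{-1}$,
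condition~\eqref{L} allows $f$ to be as stiff as $A$.
Throughout Section~2, the positive constants $c$, $C$ and those implied by
$O(\cdot)$ depend on $M$ and $q$ only.

For $y\in L^2=L^2(0,T;\Rr^N)$ and $m=0,1,\dots$ put
$$
\tau_m(y)^2=\min_{\dim S\leqs m}\int_0^T\dist(y(t),S)^2\,\dd t,
\qquad \rk_y(\delta)=\min\{m:\tau_m(y)\leqs\delta\},
$$
where $S$ runs over subspaces of $\Rr^N$. Note that
$|\tau_m(y)-\tau_m(z)|\leqs\|y-z\|_{L^2}$. With $\ln_+=\max\{\ln,0\}$,
\begin{equation}
\label{H}
H_y(\eps)=\int_\eps^\infty\rk_y(\delta)\,\frac{\dd\delta}{\delta}
=\sum_{m\geqs0}\ln_+\frac{\tau_m(y)}{\eps}.
\end{equation}
An \emph{operation with $A$} is a product of $A$ or $A^T$ with one vector, or
the solution of one system with $\lambda I+A$ or $\lambda I+A^T$, $\lambda>0$.
Arithmetic is exact, and time averages of $f(\cdot,u)$ are assumed available.

\begin{theorem}
\label{t:main}
Let~\eqref{A},\eqref{L} hold with known $M$ and $q$. Let a bound
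$$
\Gamma\geqs\sqrt T\Bigl(\|v\|+\int_0^T\|y'(t)\|\,\dd t\Bigr)
$$
and a tolerance $0<\eps\leqs\Gamma$ be given, and put
$K=\lceil\log_2(4\Gamma/\eps)\rceil$. With probability at least $0.9$,
Algorithm~2 below, with the parameters given in Section~\ref{s:impl}, returns
$\tilde y$ with $\|y-\tilde y\|_{L^2}\leqs\eps$ after $O(K)$ waveform
relaxation iterations and at most
\begin{equation}
\label{cost}
C\bigl(H_y(c\eps)+K^2\ln K\bigr)
\end{equation}
operations with $A$. It uses $O(K)$ different shifts $\lambda$, fixed in advance.
\end{theorem}

\begin{remark}
\label{r:rates}
If $\tau_m(y)\leqs\Gamma(m+1)^{-s}$ for some $s>0$, then~\eqref{cost} is at most
$C_s(\Gamma/\eps)^{1/s}$, and the algorithm need not know $s$. Thus it attains,
per solve, every algebraic rate that an implicit scheme attains on the given
solution, for any order and any step sizes.
If $\tau_m(y)\leqs\Gamma e^{-\alpha m^\gamma}$ with $\alpha>0$ and $0<\gamma<1$,
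the count is at most $C_{\alpha,\gamma}K^{1+1/\gamma}$.
If $y(t)$ stays in a set with Kolmogorov widths $d_m$, then
$\tau_m(y)\leqs\sqrt T d_m$. For a given root mean square accuracy, the first
term in~\eqref{cost} is then bounded independently of $T$ and of how fast $y$
moves.
\end{remark}

For a matrix $X$ with singular values $\sigma_1\geqs\sigma_2\geqs\dots$ we use
the Frobenius norm $\|X\|_F$ with its inner product, and the norms
$$
\|X\|_4=\Bigl(\sum_i\sigma_i^4\Bigr)^{1/4},\qquad
\|X\|_{(r)}=\Bigl(\sum_{i\leqs r}\sigma_i^2\Bigr)^{1/2}
=\max_{\operatorname{rank}D\leqs r,\ \|D\|_F\leqs1}\langle X,D\rangle .
$$
The SVD of $X$ truncated to rank $r$ is $[X]_r$. We set
$\tau_m(X)=\|X-[X]_m\|_F$ and define $\rk_X$ and $H_X$ as above.

\subsection{Nonlinear waveform relaxation with rank truncation}
\label{s:out}
Divide $[0,T]$ into $n_s$ intervals $I_i$ of length $h$, and identify the
step function with values $z_1,\dots,z_{n_s}$ with the matrix
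$Z=\sqrt h\,[z_1,\dots,z_{n_s}]$. This identification preserves the norm
and $\tau_m$. The equations
$$
\frac{y_i-y_{i-1}}h+Ay_i=\frac1h\int_{I_i}f(t,y_i)\,\dd t,\qquad y_0=v,
$$
take the form
\begin{equation}
\label{mat}
\Sc Y=F(Y),\qquad \Sc Y:=AY+YB .
\end{equation}
Here $F$ collects the right-hand sides and the term $v/h$, and the bidiagonal
matrix $B$ has $1/h$ on the diagonal and $-1/h$ above it. We have
\begin{equation}
\label{B}
B+B^T\succeq0,\qquad \|B\|\leqs 2n_s/T,\qquad \|B^{-1}\|\leqs T.
\end{equation}
The eigenvalues of $A$ have positive real parts, so $\Sc$ is invertible. Its
adjoint is $\Sc^*U=A^TU+UB^T$. We never step through~\eqref{mat}, and $n_s$ will
enter the number of solves only through its logarithm.

We need maximal regularity of $\Sc$ in two norms. The second estimate is of
Dore--Venni type~\cite{DV} and has a short direct proof.

\begin{proposition}
\label{p:reg}
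Let~\eqref{A} hold, and let $B$ be any real matrix with $B+B^T\succeq0$.
If $AZ+ZB=G$, then
\begin{equation}
\label{reg}
\|AZ\|_F\leqs M\|G\|_F,\qquad \|AZ\|_4\leqs2M\|G\|_4 .
\end{equation}
Consequently, $\|ZB\|_F\leqs2M\|G\|_F$ and $\|ZB\|_4\leqs3M\|G\|_4$.
\end{proposition}

\begin{proof}
We use the matrix-valued von Neumann inequality~\cite{Ne}: if $B+B^T\succeq0$
and $\Psi$ is a rational matrix function with $\|\Psi(s)\|\leqs M$ for
$\operatorname{Re}s\geqs0$, then the block matrix $[\Psi_{ij}(B^T)]$ has norm at
most $M$. For $\Psi(s)=A(sI+A)^{-1}$ this block matrix represents $G\mapsto AZ$,
which proves the first estimate.

Put $U=AZ$ and $\mathcal LX=AX+XA^T$. Since $AG=AU+UB$,
$$
\mathcal L(UU^T)=AGU^T+(AGU^T)^T-U(B+B^T)U^T .
$$
The map $\mathcal L^{-1}X=\int_0^\infty e^{-tA}Xe^{-tA^T}\dd t$ preserves
positive semidefiniteness. Hence $0\preceq UU^T\preceq D+D^T$ with
$D=A\mathcal L^{-1}(GU^T)$. The first estimate, with $A^T$ in place of $B$, gives
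$$
\|U\|_4^2=\|UU^T\|_F\leqs2\|D\|_F\leqs2M\|GU^T\|_F\leqs2M\|G\|_4\|U\|_4 .
$$
The bounds on $ZB=G-AZ$ follow because $M\geqs1$.
\end{proof}

\begin{proposition}
\label{p:disc}
Under~\eqref{A},\eqref{L}, the waveform relaxation map $Z\mapsto\Sc^{-1}F(Z)$
is a contraction with factor $q$ in the Frobenius norm. Its fixed point $Y$
satisfies, with $\Gamma$ as in Theorem~\ref{t:main},
\begin{equation}
\label{disc}
\|y-Y\|_{L^2}\leqs\frac{3M\Gamma}{(1-q)\sqrt{n_s}} .
\end{equation}
\end{proposition}

\begin{proof}
The operator $\Sc$ commutes with multiplication by $A$ on the left and by $B$
on the right. So $\|\Sc^{-1}G\|_F\leqs M\|A^{-1}G\|_F$ by~\eqref{reg}, and the
contraction property follows from~\eqref{L}.

Let $\bar Y$ contain the means of $y$ over the $I_i$, and $\bar Y+D$ the values
$y(ih)$. Both $\|y-\bar Y\|_{L^2}$ and $\|D\|_F$ are at most
$\sqrt h\int_0^T\|y'\|\,\dd t\leqs\Gamma/\sqrt{n_s}$. Averaging~\eqref{IVP} over
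each $I_i$ and subtracting~\eqref{mat} gives $\Sc(\bar Y-Y)=G-DB$, where $G$
contains the means of $f(t,y(t))-f(t,y_i)$. By~\eqref{L} and
Proposition~\ref{p:reg},
$\|\bar Y-Y\|_F\leqs q\|y-Y\|_{L^2}+2M\|D\|_F$, and~\eqref{disc} follows.
\end{proof}

For an approximation $Z$, define the residual and the exact correction by
\begin{equation}
\label{RE}
R=F(Z)-\Sc Z,\qquad E=\Sc^{-1}R .
\end{equation}
Then $\|Z+E-Y\|_F\leqs q\|Z-Y\|_F$, and therefore
\begin{equation}
\label{Ee}
(1-q)\|Y-Z\|_F\leqs\|E\|_F\leqs2\|Y-Z\|_F .
\end{equation}
The next proposition shows that $E$ is needed only up to an error whose
\emph{leading} singular values are small. Truncating to a multiple of the target
rank is a device from the analysis of iterative hard thresholding~\cite{JTK,SL}.
For a block size $m\geqs1$ set
\begin{equation}
\label{r}
\eta=(1-q)/8,\qquad r=m(1+\lceil\eta^{-2}\rceil).
\end{equation}

\begin{proposition}
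\label{p:trunc}
For any matrix $\tilde E$, the iterate $Z^+=[Z+\tilde E]_r$ satisfies
$$
\|Y-Z^+\|_F\leqs\frac{q\|Y-Z\|_F+\|E-\tilde E\|_{(2r)}}{1-\eta}+3\tau_m(Y).
$$
\end{proposition}

\begin{proof}
Write $Z+\tilde E=[Y]_m+G=Z^++Z^-$ and put $D=Z^+-[Y]_m=G-Z^-$. Let $\Pi$ be the
orthogonal projector onto the range of $Z^-$. Since $\Pi Z^+=0$, the matrix
$\Pi D$ has rank at most $m$. As $D$ has rank at most $2r$,
$$
\|D\|_F^2=\langle D,G\rangle-\langle\Pi D,Z^-\rangle
\leqs\|D\|_F\bigl(\|G\|_{(2r)}+\sqrt m\,\|Z^-\|\bigr).
$$
Also $\|D\|_F\geqs\tau_m(Z^+)\geqs\sqrt{r-m}\,\|Z^-\|$, so
$\sqrt m\,\|Z^-\|\leqs\eta\|D\|_F$. Hence
$(1-\eta)\|D\|_F\leqs\|G\|_{(2r)}$. It remains to use
$G=(Z+E-Y)+(Y-[Y]_m)-(E-\tilde E)$ and $\|Y-Z^+\|_F\leqs\|D\|_F+\tau_m(Y)$.
\end{proof}

\subsection{Residual of the nonlinear problem}
\label{s:res}
Put $J=1+\lceil\log_2n_s\rceil$ and $\lambda_j=2^j/T$ for $j=1,\dots,J$.
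Round each eigenvalue of $(B^TB)^{1/2}$ up to the nearest $\lambda_j$.
This gives a matrix $\Lambda=\sum_j\lambda_jP_j$, where the $P_j$ are
orthogonal projectors onto frequency bands and $\sum_jP_j=I$. By~\eqref{B},
\begin{equation}
\label{Lam}
\|B\Lambda^{-1}\|\leqs1,\qquad\|\Lambda B^{-1}\|\leqs2 .
\end{equation}
Define $\Pc X=AX+X\Lambda$ and, for a given $R$, the preconditioned residual
$X=\Pc^{-1}R$. We never form $X$. However, if $\xi\in\range P_j$, then
$X\xi=(\lambda_jI+A)^{-1}R\xi$ costs one solve.

\begin{proposition}
\label{p:EX}
For any $R$ and any integer $\rho\geqs1$, the matrices $E=\Sc^{-1}R$ and
$X=\Pc^{-1}R$ satisfy
\begin{equation}
\label{EX}
\|X\|_F\leqs2\|E\|_F,\qquad\|E\|_F\leqs5M\|X\|_F,\qquad
\|E\|_{(\rho)}\leqs13M\bigl(\|X\|_{(\rho)}\|X\|_F\bigr)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
We have
$$
XP_j=A(\lambda_jI+A)^{-1}EP_j+\lambda_j(\lambda_jI+A)^{-1}EB\Lambda^{-1}P_j .
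$$
Both matrices multiplying $E$ on the left are contractions, because
$A+A^T\succeq0$. With~\eqref{Lam} this gives the first bound.
For any matrix $G$,
$$
\Sc^{-1}\Pc G=A\Sc^{-1}G+\bigl(\Sc^{-1}(G\Lambda B^{-1})\bigr)B .
$$
By Proposition~\ref{p:reg} and~\eqref{Lam}, $\Sc^{-1}\Pc$ has norm at most $5M$
for $\|\cdot\|_F$ and at most $8M$ for $\|\cdot\|_4$. This proves the second bound.

Finally, write $X=[X]_\rho+X'$. Then
$\|X'\|_4^2\leqs\|X'\|\,\|X\|_F\leqs\rho^{-1/2}\|X\|_{(\rho)}\|X\|_F$.
Since $\|\cdot\|_{(\rho)}\leqs\rho^{1/4}\|\cdot\|_4$, we get
$\|E\|_{(\rho)}\leqs5M\|X\|_{(\rho)}+8M\rho^{1/4}\|X'\|_4$, which implies the
third bound.
\end{proof}

Let $e_j=\|XP_j\|_F^2$. With $s$ independent Gaussian vectors
$\zeta_{ji}\sim\mathcal N(0,P_j)$ for each band, we estimate $e_j$ by
\begin{equation}
\label{ehat}
\hat e_j=\frac1s\sum_{i=1}^s\|(\lambda_jI+A)^{-1}R\zeta_{ji}\|^2 .
\end{equation}
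This takes $sJ$ solves in all. If $e_j>0$, the SVD of $XP_j$ shows that
$\hat e_j/e_j$ is a convex combination of variables distributed as $\chi_s^2/s$.

\begin{proposition}
\label{p:est}
Let $R$ be the residual~\eqref{RE} of $Z$, and put
$\est(Z)=\frac{10M}{1-q}\bigl(\sum_j\hat e_j\bigr)^{1/2}$ and $C_0=80M/(1-q)$.
With probability at least $1-2e^{-0.3s}$,
\begin{equation}
\label{est}
\|Y-Z\|_F\leqs\est(Z)\leqs C_0\|Y-Z\|_F .
\end{equation}
\end{proposition}

\begin{proof}
Assume $R\neq0$. By convexity, the moment generating function of
$\sum_j\hat e_j/\|X\|_F^2$ is at most that of $\chi^2_s/s$. So the Chernoff
bounds $(xe^{1-x})^{s/2}$ apply at $x=1/4$ and $x=4$, and each is at most
$e^{-0.3s}$. If the ratio lies in $[1/4,4]$, then~\eqref{est} follows
from~\eqref{Ee} and~\eqref{EX}.
\end{proof}

\subsection{Linear inner iteration}
\label{s:in}
One inner iteration distributes random samples over the bands in proportion to
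their estimated energy and then makes an error minimizing projection.
Sampling by squared norms, repeated on the remaining error, goes back
to~\cite{FKV,DRVW}.

\medskip
\hrule\smallskip\noindent
\textbf{Algorithm 1.} Given $R$ and a sample number $p$, compute
$\Delta=\mathtt{inner}(R,p)$. If $R=0$, then $\Delta=0$.
\begin{enumerate}
\item Compute $\hat e_1,\dots,\hat e_J$ by~\eqref{ehat} with $s=3$. Set
$p_j=\lceil p\,\hat e_j/\sum_i\hat e_i\rceil$.
\item For each $j$ draw $p_j$ new independent vectors
$\xi_{ji}\sim\mathcal N(0,P_j)$ and compute
$$
w_{ji}=(\lambda_jI+A^T)^{-1}(\lambda_jI+A)^{-1}R\xi_{ji}.
$$
Let the columns of $V$ be an orthonormal basis for the span of all $w_{ji}$.
\item Solve $V^T\Sc\Sc^*(VU)=V^TR$ for $U$ and return $\Delta=\Sc^*(VU)$.
\end{enumerate}
\hrule\medskip

The equation in step~3 is symmetric positive definite and block tridiagonal,
with blocks of order at most $p+J$. It says that $\Delta$ is the orthogonal
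projection of the unknown $E=\Sc^{-1}R$ onto the space of all matrices
$\Sc^*(VU)$. In particular,
\begin{equation}
\label{pyth}
\|E-\Delta\|_F^2=\|E\|_F^2-\|\Delta\|_F^2 .
\end{equation}
Computing $\Delta$ and $\Sc\Delta$ takes at most $3J+2(p+J)$ solves and the
products $AV$, $A^TV$, $AA^TV$.

Put $X=\Pc^{-1}R$ and $W=(\Pc^*)^{-1}X$, so that $w_{ji}=W\xi_{ji}$ and
$X=A^TW+W\Lambda$. The relevant norm for $W$ is
\begin{equation}
\label{three}
\|\Pc^*W\|_F^2=\|A^TW\|_F^2+\|(A+A^T)^{1/2}W\Lambda^{1/2}\|_F^2+\|W\Lambda\|_F^2 .
\end{equation}
Deflating the leading right singular vectors of one of these three terms may
greatly increase the others. We avoid this by replacing the orthogonal deflation
with a triangular factor, which remains a contraction under a one-sided scaling.
Triangular factors play the same role, that of outer functions, in
noncommutative interpolation theory~\cite{Pi}.

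\begin{proposition}
\label{p:tri}
For every integer $\rho\geqs1$ there is $Q\in\Rr^{n_s\times n_s}$ such that
$$
\|\Pc^*(W-WQ)\|_F^2\leqs\|X\|_F^2-\tfrac3{16}\|X\|_{(\rho)}^2,\qquad
\|Q\|_F^2+\|\Lambda^{-1}Q\Lambda\|_F^2\leqs4\rho\ln2 .
$$
\end{proposition}

\begin{proof}
Use an orthonormal basis in which $\Lambda$ is diagonal with nondecreasing
entries. If $\Theta$ is lower triangular, then
$z\mapsto\Lambda^{-z}\Theta\Lambda^z$ is analytic and bounded for
$\operatorname{Re}z\geqs0$ and has norm $\|\Theta\|$ on the imaginary axis.
By the Phragm\'en--Lindel\"of principle,
$\|\Lambda^{-z}\Theta\Lambda^z\|\leqs\|\Theta\|$ for $z\geqs0$. For upper
triangular $\Theta$ the same holds for $z\leqs0$.

One of the matrices $G_0=A^TW$ and $G_1=W\Lambda$, say $G_\alpha$, satisfies
$\|G_\alpha\|_{(\rho)}\geqs\frac12\|X\|_{(\rho)}$. Choose an orthogonal projector
$\Pi$ of rank at most $\rho$ with $\|G_\alpha\Pi\|_F=\|G_\alpha\|_{(\rho)}$, and
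take a Cholesky factorization
$$
\Theta\Theta^T=I-\tfrac34\Pi
$$
with positive diagonal, where $\Theta$ is lower triangular if $\alpha=0$ and
upper triangular if $\alpha=1$. In both cases
$\Theta_z=\Lambda^{\alpha-z}\Theta\Lambda^{z-\alpha}$ is a contraction for
$0\leqs z\leqs1$. Set $Q=I-\Theta_0$.

Since $(W-WQ)\Lambda^z=W\Lambda^z\Theta_z$, none of the terms in~\eqref{three}
grows when $W$ is replaced by $W-WQ$. The term $\|G_\alpha\|_F^2$ becomes
$\|G_\alpha\Theta\|_F^2=\|G_\alpha\|_F^2-\frac34\|G_\alpha\Pi\|_F^2$.
This proves the first inequality.

Each $\Theta_z$ has the diagonal of $\Theta$, and $\det\Theta\geqs2^{-\rho}$.
Using $\|\Theta_z\|_F^2\leqs n_s$, we obtain
$$
\|I-\Theta_z\|_F^2\leqs2\sum_i(1-\Theta_{ii})\leqs-2\sum_i\ln\Theta_{ii}
\leqs2\rho\ln2 .
$$
The cases $z=0$ and $z=1$ give the second inequality.
\end{proof}

\begin{proposition}
\label{p:gain}
Let $R$ be arbitrary, $E=\Sc^{-1}R$ and $\Delta=\mathtt{inner}(R,p)$. For every
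integer $\rho\geqs1$,
\begin{equation}
\label{gain}
\|E\|_{(\rho)}^4\leqs(100M)^4\,\|E\|_F^2
\Bigl(\Ee\|\Delta\|_F^2+\frac\rho p\|E\|_F^2\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Bands with $e_j=0$ have $WP_j=0$ and are omitted. In the other bands
$p_j\geqs1$ almost surely. Convexity of $1/x$ and $\Ee(1/\chi_3^2)=1$ give
$\Ee(e_j/\hat e_j)\leqs3$. The $\hat e_i$ are independent with means $e_i$, so
\begin{equation}
\label{pj}
\Ee\frac{e_j}{p_j}\leqs
\frac1p\,\Ee\Bigl(e_j+\frac{e_j}{\hat e_j}\sum_{i\neq j}\hat e_i\Bigr)
\leqs\frac3p\|X\|_F^2 .
\end{equation}
Take $Q$ from Proposition~\ref{p:tri}. It is not random and is used only in
the proof. Put $Q'=\Lambda^{-1}Q\Lambda$ and
$$
\widehat W=\sum_j\frac1{p_j}\sum_{i=1}^{p_j}w_{ji}\xi_{ji}^TQ .
$$
The columns of $\widehat W$ lie in $\range V$. Given the $p_j$, its summands are
independent and its mean is $WQ$.

For $\xi\sim\mathcal N(0,P_j)$ and $w=W\xi$ we have
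$$
\Pc^*(w\xi^TQ)=A^Tw\,\xi^TQ+\lambda_jw\,\xi^TQ',\qquad
\|A^Tw\|^2+\lambda_j^2\|w\|^2\leqs\|X\xi\|^2 .
$$
The product of two positive semidefinite quadratic forms in a centered Gaussian
vector has mean at most three times the product of their means. With the
Cauchy--Schwarz inequality this yields
$$
\Ee\|\Pc^*(w\xi^TQ)\|_F^2\leqs3e_j\bigl(\|P_jQ\|_F^2+\|P_jQ'\|_F^2\bigr).
$$
Summing the conditional variances and using~\eqref{pj}, we find
$\Ee\|\Pc^*(\widehat W-WQ)\|_F^2\leqs(36\ln2)(\rho/p)\|X\|_F^2$. Therefore
\begin{equation}
\label{var}
\Ee\|X-\Pc^*\widehat W\|_F^2\leqs
\|X\|_F^2-\tfrac3{16}\|X\|_{(\rho)}^2+25\frac\rho p\|X\|_F^2 .
\end{equation}

By~\eqref{Lam} and~\eqref{three},
$\|\Sc^*\widehat W\|_F\leqs\|A^T\widehat W\|_F+\|\widehat W\Lambda\|_F
\leqs\sqrt2\|\Pc^*\widehat W\|_F$. The projection property of $\Delta$ gives
$$
\langle X,\Pc^*\widehat W\rangle=\langle R,\widehat W\rangle
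=\langle E,\Sc^*\widehat W\rangle=\langle\Delta,\Sc^*\widehat W\rangle
\leqs\sqrt2\,\|\Delta\|_F\|\Pc^*\widehat W\|_F .
$$
Hence $\|X\|_F^2-\|X-\Pc^*\widehat W\|_F^2\leqs2\|\Delta\|_F^2$.
Together with~\eqref{var} and $\|X\|_F\leqs2\|E\|_F$, this shows
$$
\|X\|_{(\rho)}^2\leqs600\Bigl(\Ee\|\Delta\|_F^2+\frac\rho p\|E\|_F^2\Bigr).
$$
Now~\eqref{gain} follows from~\eqref{EX}, since $13^4\cdot4\cdot600<100^4$.
\end{proof}

\subsection{Implementation of nonlinear waveform relaxation}
\label{s:impl}
For a block size $m$, take $\eta$ and $r$ from~\eqref{r} and set
$\ell=\lceil2(100M/\eta)^4\rceil$. One waveform relaxation iteration
$Z_k\mapsto Z_{k+1}$ consists of $\ell$ inner iterations and a truncation:
\begin{equation}
\label{WR}
\begin{aligned}
&R_0=F(Z_k)-\Sc Z_k,\\
&\Delta_i=\mathtt{inner}(R_{i-1},2\ell r),\quad R_i=R_{i-1}-\Sc\Delta_i,
\qquad i=1,\dots,\ell,\\
&\tilde E=\textstyle\sum_{i=1}^\ell(1-i/\ell)\Delta_i,\qquad
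Z_{k+1}=[Z_k+\tilde E]_r .
\end{aligned}
\end{equation}
All iterates are stored in factored form. Including the product $AZ_{k+1}$
needed for the next residual, an iteration takes $O(m+J)$ operations with $A$.

\begin{proposition}
\label{p:conv}
Under~\eqref{A},\eqref{L}, iteration~\eqref{WR} with any $Z_0$ and any block size
$m$ satisfies
\begin{equation}
\label{conv}
\Ee\|Y-Z_k\|_F\leqs\Bigl(\frac{1+q}2\Bigr)^k\|Y-Z_0\|_F+\frac6{1-q}\,\tau_m(Y).
\end{equation}
\end{proposition}

\begin{proof}
Condition on $Z_k$ and put $E_i=\Sc^{-1}R_i$. By~\eqref{pyth},
$\|E_i\|_F\leqs\|E_0\|_F$ and $\sum_i\|\Delta_i\|_F^2\leqs\|E_0\|_F^2$.
Applying~\eqref{gain} with $\rho=2r$ to each inner iteration and summing, we get
$$
\frac1\ell\sum_{i=0}^{\ell-1}\Ee\|E_i\|_{(2r)}^4
\leqs(100M)^4\,\frac2\ell\,\|E_0\|_F^4\leqs\eta^4\|E_0\|_F^4 .
$$
Since $E_0-\tilde E=\frac1\ell\sum_{i=0}^{\ell-1}E_i$, Jensen's inequality
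and~\eqref{Ee} give
$\Ee\|E_0-\tilde E\|_{(2r)}\leqs2\eta\|Y-Z_k\|_F$.
As $(q+2\eta)/(1-\eta)\leqs(1+q)/2$, Proposition~\ref{p:trunc} yields
$$
\Ee\|Y-Z_{k+1}\|_F\leqs\frac{1+q}2\|Y-Z_k\|_F+3\tau_m(Y),
$$
and~\eqref{conv} follows by induction.
\end{proof}

It remains to adapt $m$. Let $k_0$ be the smallest integer with
$((1+q)/2)^{k_0}\leqs1/(32C_0)$, and put $c_0=(1-q)/(96C_0)$.

\medskip
\hrule\smallskip\noindent
\textbf{Algorithm 2.} Given $\delta_0\geqs\|Y\|_F$ and a number of levels $K\geqs2$.
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
$Z:=0$, \ $m:=J$, \ $\nu:=0$\\
for $i=1,\dots,K$, with $\delta_i=2^{-i}\delta_0$\\
\>repeat (one trial)\\
\>\>$\nu:=\nu+1$\\
\>\>compute $Z'$ from $Z$ by $k_0$ iterations~\eqref{WR} with block size $m$\\
\>\>compute $\est(Z')$ with $s=\lceil20+7\ln\nu\rceil$\\
\>\>if $\est(Z')>\delta_i$ then $m:=2m$\\
\>until $\est(Z')\leqs\delta_i$\\
\>$Z:=Z'$, \ $m:=\max\{J,m/2\}$\\
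return $Z$
\end{tabbing}
\hrule\medskip

\begin{proposition}
\label{p:adapt}
With probability at least $0.9$, Algorithm~2 returns $Z$ with
$\|Y-Z\|_F\leqs\delta_K$ after $O(K+\ln n_s)$ iterations~\eqref{WR} and
$O\bigl(H_Y(c_0\delta_K/2)+JK\ln K\bigr)$ operations with $A$.
\end{proposition}

\begin{proof}
Consider an ideal run in which every value of $\est$ is moved to the nearest
point of the interval~\eqref{est}. By Proposition~\ref{p:est}, it differs from
the actual run with probability at most $\sum_\nu2e^{-6}\nu^{-2}<0.01$.
We analyze the ideal run. There the iterate accepted at level $i$ has error at
most $\delta_i$.

Let $m_i^*$ be the smallest $m\in\{J,2J,4J,\dots\}$ with
$\tau_m(Y)\leqs c_0\delta_i$. Then $m_i^*\leqs J+2\rk_Y(c_0\delta_i)$, and
by~\eqref{H} and monotonicity of $\rk_Y$,
\begin{equation}
\label{mstar}
\sum_{i=1}^Km_i^*\leqs JK+\frac2{\ln2}H_Y(c_0\delta_K/2).
\end{equation}
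A trial at level $i$ starts with error at most $2\delta_i$. If $m\geqs m_i^*$,
then~\eqref{conv} gives $\Ee\|Y-Z'\|_F\leqs\delta_i/(8C_0)$ conditionally on the
past. Such a trial is rejected with probability at most $1/8$.

Let $m_i$ be the block size accepted at level $i$, and $m_0=J$. Since
$1+\sum_{j\geqs1}2^{j-1}8^{-j}=7/6$,
$$
\Ee\,m_i\leqs\tfrac76\,\Ee\max\{m_i^*,m_{i-1}/2\}
\leqs\tfrac76m_i^*+\tfrac7{12}\Ee\,m_{i-1}.
$$
Thus $\Ee\sum_{i=1}^Km_i\leqs5\sum_im_i^*$, and with probability at least $0.95$,
\begin{equation}
\label{markov}
\sum_{i=1}^Km_i\leqs100\sum_{i=1}^Km_i^* .
\end{equation}

The block sizes tried at level $i$ add up to less than $2m_i$. So the
iterations~\eqref{WR} take $O(\sum_im_i)$ operations.
Level $i$ has at most $2+\log_2(m_i/m_{i-1})$ trials, so the total number of
trials is $\nu\leqs2K+\log_2(m_K/J)$. The error estimates therefore take
$O(J\nu\ln\nu)=O(JK\ln K+m_K)$ solves. The operation count follows
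from~\eqref{mstar} and~\eqref{markov}. Finally, $m_i^*\leqs J+2n_s$
and~\eqref{markov} give $\nu=O(K+\ln n_s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take the smallest $n_s$ for which the right-hand side of~\eqref{disc} is at most
$c_0\eps/16$. Then $n_s=O(\Gamma^2/\eps^2)$, $J=O(K)$ and $\|Y\|_F\leqs2\Gamma$.
Run Algorithm~2 with $\delta_0=2\Gamma$, so that $\eps/4<\delta_K\leqs\eps/2$,
and let $\tilde y$ be the step function it returns. On the event of
Proposition~\ref{p:adapt}, $\|y-\tilde y\|_{L^2}\leqs\eps$.
For $\delta\geqs c_0\eps/8$ we have $\rk_Y(\delta)\leqs\rk_y(\delta/2)$. Hence
$H_Y(c_0\delta_K/2)\leqs H_y(c_0\eps/16)$, which gives~\eqref{cost}.
The only shifts used are $\lambda_1,\dots,\lambda_J$.
\end{proof}

\begin{remark}
\label{r:work}
As in the EBK method, each iteration also evaluates $f$ at $n_s$ mutually
independent time samples and performs dense linear algebra. The latter is linear
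in $N$ and polynomial in $n_s$ and $m$. This work is not part of~\eqref{cost}.
The constants $C$ and $1/c$ are polynomial in $M/(1-q)$. We have not optimized
them, and the value of $\ell$ above is far too large to be a practical
recommendation.
\end{remark}

\begin{remark}
The error and operation bounds in Propositions~\ref{p:conv} and~\ref{p:adapt} use
only~\eqref{A}, the contraction property, $B+B^T\succeq0$, and $J$ dyadic bands
covering the singular values of $B$. They hold for any time discretization with
these properties. With $q=0$ they also apply to a Sylvester equation
$AY+YB=F$ with a right-hand side of any rank.
\end{remark}

\section{A lower bound}
\label{s:low}
For rapidly decaying singular values, $H_y(\eps)$ exceeds $\rk_y(\eps)$ by a
logarithmic factor. We show that this factor cannot be avoided.
In this section an algorithm knows $f$ completely and may do arbitrary
(measurable) computations, but it learns about $A$ only through \emph{queries}.
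A query is a product or a solve, for one real vector, with one of the matrices
$$
\lambda I+A,\qquad\lambda I+A-\partial_yf(t,u)
$$
or their transposes. The vector, $\lambda\in\Rr$, $t$ and $u$ may be chosen
adaptively and at random. This includes the solves made by Rosenbrock methods and
by Newton iterations in diagonally implicit schemes. Conditioning a rotationally
invariant matrix on past queries is standard in such bounds,
see~\cite{SER,CDLLN,DEM}. We combine it with a determinant that measures
progress on all singular vectors at once.

\begin{theorem}
\label{t:low}
Let $T,\eps>0$ and $s_1\geqs\dots\geqs s_r>0$, and put
$t_m=(\sum_{i>m}s_i^2)^{1/2}$. There are $N$, a mapping $f$ and a family of
symmetric positive definite matrices $A$ with the following properties.
\begin{enumerate}
\item[(a)] Every member satisfies~\eqref{A},\eqref{L} with $M=1$, $q=1/2$, and
the solution of~\eqref{IVP} with $v=0$ satisfies
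$\frac12t_m-\eps\leqs\tau_m(y)\leqs t_m+\eps$ for all $m$.
\item[(b)] Suppose that an algorithm makes at most $n_A$ queries and, for every
member, returns $\tilde y$ with $\|y-\tilde y\|_{L^2}\leqs\eps$ with probability
at least $2/3$. Then $n_A\geqs\frac1{10}H_y(200\eps)$ for every member.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The family.} Let $N=3d$ with $d$ large, and write $y=(a,b,c)$ with blocks
in $\Rr^d$. Fix $G\in\Rr^{d\times r}$ with singular values $s_i$, and let
$\psi(t)\in\Rr^r$ have entries $\sqrt{2/T}\sin(i\pi t/T)$. Let $\chi(t)$ be a
periodic square wave with values $0,1$ and mean $1/2$. For orthogonal
$U\in\Rr^{d\times d}$ define
$$
A=\mu\begin{pmatrix}2I&-U^T&0\\-U&2I&0\\0&0&I\end{pmatrix},\qquad
f(t,y)=\mu\begin{pmatrix}\frac12\chi(t)c+G\psi(t)\\0\\
\frac12(1-\chi(t))b\end{pmatrix}.
$$
The eigenvalues of $A$ are $\mu$ and $3\mu$, and $f$ has Lipschitz constant
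$\mu/2$. So~\eqref{A},\eqref{L} hold as claimed.

Put $\theta=1/48$ and $X=(I-\theta U)^{-1}G$. With $\chi$ replaced by $1/2$, the
equation $Ay=f(t,y)$ has the solution
$$
y_*=(a_*,b_*,c_*),\qquad a_*=\tfrac23X\psi(t),\quad b_*=\tfrac12Ua_*,\quad
c_*=\tfrac18Ua_* .
$$
We have $y_*(0)=0$, and the defect of $y_*$ in~\eqref{IVP} is
$g=y_*'+\frac\mu2(\chi-\frac12)(-c_*,0,b_*)$. Convolution with $e^{-tA}$ has norm
at most $1/\mu$ on $L^2$. Variation of constants therefore gives
$\|y-y_*\|_{L^2}\leqs2\|e^{-tA}*g\|_{L^2}$. The contribution of $y_*'$ is
$O(1/\mu)$. For fixed $\mu$, integration by parts shows that the other
contribution tends to zero with the period of $\chi$. Both bounds are uniform in
$U$ and $d$. Choose $\mu$ and then the period so that
$\|y-y_*\|_{L^2}\leqs\eps$. Since
\begin{equation}
\label{tauX}
\tau_m(y_*)=\tfrac34\tau_m(X),\qquad
\tfrac{48}{49}t_m\leqs\tau_m(X)\leqs\tfrac{48}{47}t_m,
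\end{equation}
statement (a) follows.

\emph{Reduction to products with $U$.} Every query matrix is block triangular for
the partition $((a,b),c)$. Its only unknown block has the form
$(\lambda+2\mu)I-\mu S$, where $S(a,b)=(U^Tb,Ua)$. Since $S^2=I$, the inverse of
this block, when it exists, is a known combination of $I$ and $S$. Hence a query
can be answered with one product with $U$ and one with $U^T$.

Put $k=2n_A$. We may assume $n_A\leqs\sum_m\ln_+(t_m/\eps)$, since otherwise (b)
follows from (a). Thus $d$ can be chosen in advance, as large as we need
compared with $k$ and $r$. Draw $U$ from the Haar distribution and fix the random
choices of the algorithm so that it succeeds with probability at least $2/3$.

After $i$ products, $U$ is known on a subspace $\Dc_i$. Removing known components
and adding products if necessary, we may assume that there are exactly $k$
products and that $\Dc_{i+1}=\Dc_i\oplus\Rr x_i$ with a unit vector
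$x_i\perp\Dc_i$. One of $x_i$, $Ux_i$ is chosen by the algorithm and the other is
the answer. Given the past, $U$ is a Haar distributed isometry from $\Dc_i^\perp$
to $(U\Dc_i)^\perp$. So the answer is uniform on the unit sphere of a space of
dimension $d-i$.

Let $\Kc_i=\range G+\Dc_i+U\Dc_i$. The span of $\Kc_i$ and the chosen vector is
determined by the past. The squared projection of the answer onto it has mean at
most $(r+2k)/(d-k)$. For large $d$, with probability at least $0.9$, each of the
$k$ answers has distance at least $1/2$ from the corresponding span. On this event
\begin{equation}
\label{far}
\dist\bigl((I-\theta U)x_i,\Kc_i\bigr)\geqs\theta/2,\qquad i=0,\dots,k-1 .
\end{equation}

\emph{A determinant bound.} Assume~\eqref{far}. Let $\Pi_i$ be the orthogonal
projector onto $\Dc_i^\perp$, and let $O=[o_1,\dots,o_r]$ contain the left
singular vectors of $X$. Any $e\in\range(\Pi_iO)$ lies in $\range X+\Dc_i$, so
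$(I-\theta U)e\in\Kc_i$. By~\eqref{far},
$\|x_i-e\|\geqs\theta/(2+2\theta)=1/98$. Since $\Pi_{i+1}=\Pi_i-x_ix_i^T$, the
rank-one update formula gives
$$
\frac{\det(O^T\Pi_{i+1}O)}{\det(O^T\Pi_iO)}
=\dist\bigl(x_i,\range(\Pi_iO)\bigr)^2\geqs98^{-2}.
$$
By Hadamard's inequality, the numbers $\gamma_j=-\ln\|\Pi_ko_j\|\geqs0$ satisfy
$\sum_j\gamma_j\leqs k\ln98$.

Put $\delta=\|\Pi_kX\|_F$, so that
$\delta^2=\sum_j\sigma_j(X)^2e^{-2\gamma_j}$. For $z\geqs0$, the squares of the
singular values with $\gamma_j\leqs z$ add up to at most $e^{2z}\delta^2$. Hence
$\rk_X(e^z\delta)\leqs\#\{j:\gamma_j>z\}$. Integration over $z$ gives
\begin{equation}
\label{HX}
H_X(\delta)\leqs\sum_j\gamma_j\leqs2n_A\ln98\leqs10\,n_A .
\end{equation}

\emph{Two indistinguishable problems.} The matrix $\hat U=U(I-2\Pi_k)$ produces
the same answers as $U$ and has the same conditional distribution. With
probability at least $1/3$ the common output is therefore $\eps$-accurate for both.
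Fix $U$ for which this happens and~\eqref{far} holds, and let
$\hat X=(I-\theta\hat U)^{-1}G$. Comparing the first blocks of the two functions
$y_*$ gives $\frac23\|X-\hat X\|_F\leqs4\eps$. On the other hand,
$$
X-\hat X=2\theta(I-\theta\hat U)^{-1}U\Pi_kX,\qquad\text{so}\qquad
\|X-\hat X\|_F\geqs\tfrac2{49}\delta .
$$
Thus $\delta\leqs147\eps$. By~\eqref{tauX} and~\eqref{HX},
$10\,n_A\geqs\sum_m\ln_+(t_m/(151\eps))$. By (a), the last sum is at least
$H_y(200\eps)$ for every member of the family.
\end{proof}

\begin{remark}
Theorems~\ref{t:main} and~\ref{t:low} match up to constant factors in the count
and in the accuracy, and up to the additive term $K^2\ln K$. The lower bound is a
worst-case statement for each decay profile. Particular problems, or solves with
other matrices such as time averages of the Jacobian, may allow a smaller count.
\end{remark}

\section{Model problems}
\label{s:ex}
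The three equations tested in~\cite{Bo24} have the semidiscrete form
\begin{equation}
\label{model}
y'=-A_0\beta(y)+G^T\Psi(t,y)+\phi(t,y),\qquad A_0=G^TG,
\end{equation}
where $G$ is a discrete gradient and $\beta$ acts componentwise.

\begin{proposition}
\label{p:model}
Let the difference quotients of $\beta$ lie in $[a,b]$ with $a>0$, and let $\Psi$
and $\phi$ have Lipschitz constants $L_1$ and $L_0$ in $y$. Put $\mu=(a+b)/2$, and
let $\sigma\geqs0$ be such that $A=\mu A_0+\sigma I$ is nonsingular and
$$
q:=\frac{b-a}{b+a}+\frac{L_1}{2\sqrt{\mu\sigma}}+\frac{L_0}\sigma<1,
$$
where terms with zero numerator are omitted. Then $e^{-\sigma t}y(t)$ solves an
IVP~\eqref{IVP} that satisfies~\eqref{A},\eqref{L} with $M=1$ and this $q$.
\end{proposition}

\begin{proof}
The new nonlinearity is
$f(t,u)=e^{-\sigma t}[A_0(\mu w-\beta(w))+G^T\Psi(t,w)+\phi(t,w)]$ with
$w=e^{\sigma t}u$. The map $w\mapsto\mu w-\beta(w)$ has Lipschitz constant
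$(b-a)/2$. It remains to use $\|A^{-1}A_0\|\leqs1/\mu$,
$\|A^{-1}G^T\|\leqs1/(2\sqrt{\mu\sigma})$ and $\|A^{-1}\|\leqs1/\sigma$.
\end{proof}

Every sufficiently large $\sigma$ is admissible, independently of the grid and of
$T$. The scaling does not increase $\tau_m$ and at most doubles $\Gamma$.
To obtain unweighted accuracy $\eps$, we apply Theorem~\ref{t:main} with
tolerance $e^{-\sigma T}\eps$.

\subsection{1D Burgers equation}
The energy conserving discretization in~\cite{Bo24} is~\eqref{model} with
$\beta(u)=\nu u$, $\phi=0$ and fluxes $\Psi_i=(y_i^2+y_iy_{i+1}+y_{i+1}^2)/6$.
Suppose that a bound $|y_i(t)|\leqs u_+$ is known. Clipping the arguments of
$\Psi$ to $[-u_+,u_+]$ leaves the solution unchanged and gives $L_1\leqs u_+$.
Then $\sigma=u_+^2/\nu$ yields $q\leqs1/2$. The result is uniform in the grid but
not in the viscosity $\nu$.

\subsection{3D Bratu problem}
Here $\beta(u)=u$, $\Psi=0$ and $\phi_i=\kappa e^{y_i}+g_i(t)$. If
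$y_i(t)\leqs u_+$ on $[0,T]$, clipping gives $L_0=\kappa e^{u_+}$, and
$\sigma=2L_0$ yields $q=1/2$. The anisotropy of the diffusion does not enter.

\subsection{3D nonlinear heat conduction}
For conductivities that are constant multiples of one function $k(u)$, take
$\beta'=k$, $\Psi=0$ and $\phi=g(t)$. For linear $k$ this is exactly the
discretization in~\cite{Bo24}. Suppose that $A_0$ is positive definite and that
$0<a\leqs k\leqs b$ on a known interval containing the values of the solution,
and extend $\beta$ linearly outside it. Then $\sigma=0$ and $q=(b-a)/(b+a)$.
Theorem~\ref{t:main} holds on every interval $[0,T]$ with constants that depend
only on $b/a$, so the interval need not be shortened when the grid is refined.
The particular initial data in~\cite{Bo24} are almost degenerate, and for them
these constants are not useful.

\section{Conclusions}
\label{s:con}
For sectorial $A$ and under the contraction condition~\eqref{L}, the worst-case
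number of operations with $A$ needed for $L^2(0,T)$ accuracy $\eps$ is given by
the cumulative rank of the solution, up to constants in the count and in the
accuracy and an additive polylogarithmic term. A randomized waveform relaxation
with a self-adjusting block size and logarithmically many factorizations attains
this count. In this measure it matches every algebraic rate of implicit time
stepping. Rapid change of the solution raises the leading term only if it raises
the rank.

The results do not cover degenerate diffusion, the inviscid limit or errors
pointwise in time, and they do not bound the total arithmetic work by the rank.
We have not tested the method numerically. It also remains open whether the
additive term in~\eqref{cost} can be removed and what the sharp dependence on $q$
is.

\end{document}
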